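\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=1in,bottom=1.2in,left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]

\newcommand{\f}{\mathscr{F}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\ts}{\tilde{\sigma}}
\allowdisplaybreaks[4]

\title{A Game with Major and Minor Agents whose Closed-Loop Nash Equilibria Do Not Converge to the Smooth Mean Field Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show by example that, when the noise of a major agent also drives $N$ minor agents, a smooth solution of the master equations need not describe the limit of the closed-loop Nash equilibria. Our games have two-dimensional minor states and monotone costs, convex in each agent's own variables. They are linear-quadratic except for a smooth externality, which has no effect on the mean field strategies. For every $N$ the equilibrium is unique among strategies of linear growth.

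Suppose that the common noise cancels in the relative position entering the costs, and that the profile of the externality is positive, and flat to a lesser degree than every $e^{-c/s}$, near the left end of its support. Then, for every horizon $T$ and all large $N$, there are intervals of initial states on which the minor agents' control and the major agent's cost miss their mean field values by universal multiples of $T^2$ and $T^3$. This holds however small the externality is. Moreover, at some times and states a bounded displacement of one minor agent changes the controls of other agents by an amount independent of $N$. If the noise does not cancel, or if the profile is Gevrey of order less than two, the equilibria converge at rate $1/N$.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification} 49N80, 91A16, 91A15, 93E20, 35B25
\end{abstract}

\section{Introduction}

Fix $T>0$, $\ts\in\br$, and independent scalar Brownian motions $W^0$ and $W^i,B^i$, $1\le i\le N$. A major agent steers the state
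\begin{equation}\label{major}
dX^0_t=u^0_t\,dt+dW^0_t,
\end{equation}
and the $i$-th minor agent steers the first coordinate of the state
\begin{equation}\label{minor}
dX^i_t=u^i_t\,dt+dW^i_t,\qquad dY^i_t=dB^i_t+\ts\,dW^0_t .
\end{equation}
Let $m^N_t=\frac1N\sum_{i=1}^N\delta_{(X^i_t,Y^i_t)}$. For a probability measure $m$ on $\br^2$, write $(\bar x,\bar y)$ for its mean, and let $s:=x^0-\bar y$ be the relative position of the major agent. The costs are
\begin{equation}\label{costs}
J_0=\e\Big[\int_0^T\tfrac12|u^0_t|^2dt+g^0(m^N_T)\Big],\qquad
J_i=\e\Big[\int_0^T\tfrac12|u^i_t|^2dt+g(X^i_T,Y^i_T,m^N_T,X^0_T)\Big],
\end{equation}
where, for a given $\chi\in C_c^\infty(\br)$,
\begin{equation}\label{g}
g^0(m)=-\bar x,\qquad g(x,y,m,x^0)=-xs-\bar x\big(y+\chi(s)\big).
\end{equation}
Thus the minor agents invest in a project whose return is the relative position of the major agent, and the major agent wants them to invest. The term $\bar x\chi(s)$ is a pure externality, which no infinitesimal agent can influence. The term $\bar xy$ makes $g$ monotone, with equality, in both the Lasry--Lions sense and the displacement sense.

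Mean field games (MFGs) with a major agent go back to Huang \cite{H}. Nonlinear models were developed by Nourian and Caines \cite{NC} and Carmona and Zhu \cite{CZ}. Huang and Tang \cite{HT} let the major agent's noise enter the minor agents' dynamics, as in \eqref{minor}. Under convexity, monotonicity and weak coupling they solved the open-loop limiting problem, and for scalar interactions they built $\mathcal O(N^{-1/2})$-Nash equilibria from it. Our game satisfies the two-dimensional form of their conditions (H1)--(H4), and their coupling constants $L_m,l_m$ vanish for it. We study the converse direction, for agents who observe the states. There are two questions: (I) whether the $(N+1)$-agent game has a unique closed-loop Nash equilibrium; (II) whether this equilibrium approaches the mean field solution as $N\to\infty$.

We begin with question (I). The diffusion \eqref{major}--\eqref{minor} is non-degenerate for each $N$. We show that the game reduces exactly to two parabolic equations in the variable $s$, and that the resulting Markovian equilibrium is the only one among path-dependent strategies of linear growth (see Theorem~\ref{thm:eq}).

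We turn to question (II). The closed-loop limit is expected to be given by the master equations of Lasry and Lions \cite{LL}. Their well-posedness is studied for short times in \cite{CCP2,MZZ}, and for large major noise under monotonicity in \cite{DM,M}. Meynard \cite{M} admits a common noise correlated with that of the major agent, provided the correlation is non-degenerate. A basic principle, due to Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, is that a smooth solution of the master equation forces the Nash equilibria to converge. Cardaliaguet, Cirant and Porretta \cite[Theorem 3.1]{CCP} established it, with rate $1/N$, for games with a major agent, independent noises and Lipschitz Hamiltonians. The selection phenomena of \cite{CDFP,DF} are consistent with this principle, since there the master equation develops a shock.

We prove that the principle fails in the noise structure of \cite{HT}. For $\ts=1$ and suitable $\chi$, the unique equilibria stay a fixed distance from an explicit smooth solution of the master equations, on every horizon and for all large $N$ (see Theorem~\ref{thm:main}). The distance does not depend on the size of $\chi$, and a single minor agent ceases to be negligible. To our knowledge, no such example was known. For $\ts\ne1$, and in particular for independent noises, the same costs give convergence at rate $1/N$ (see Theorem~\ref{thm:conv}). So the shared noise is responsible.

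When $\ts=1$, the crowd filters out the major agent's noise, and the reduced equations have viscosity $1/(2N)$. Their inviscid linearization amplifies frequency $k$ at the rate $\sqrt{|k|/2}$. The externality perturbs their data by $\chi/N$. Linear instability of this kind is known for deterministic differential games \cite{BS}, and the square-root rate also occurs for the Prandtl equation \cite{GD}. It is not enough here, because the nonlinear terms matter as soon as a mode reaches the vanishing amplitude $1/|k|$. Our main tool is a nonlinear monotonicity formula (Lemma~\ref{lem:mono}), which lets us pass the disturbance from each scale to the next larger one.

Three known ideas enter the proof. The inviscid reduced equations form the two-component Jordan system, whose link with the heat equation is studied in \cite{KK,KO}; this link supplies exponential entropies. We weight these entropies by a function of a potential, as in interaction functionals for conservation laws (see \cite{GP}). Finally, we play the growth of a weighted integral against a bound on the speed of propagation, as Sideris \cite{S} did to prove blow-up.

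Section~\ref{sec:main} formulates the problems and the results. Section~\ref{sec:eq} solves the finite game. Section~\ref{sec:limit} treats the limit $N\to\infty$.

\subsection{Notations}
We write $\tau=T-t$ for the remaining time, $(\bar X_t,\bar Y_t)$ for the mean of $m^N_t$, and $S_t=X^0_t-\bar Y_t$. The vector $\mathbf X_t\in\br^{2N+1}$ collects all states, $\f$ is its completed filtration, and $\mathbf e_j$ is the unit vector of the coordinate $x^j$, $0\le j\le N$. Then \eqref{major}--\eqref{minor} reads $d\mathbf X=\sum_ju^j\mathbf e_j\,dt+\Sigma\,d\mathbf W$, with a constant invertible matrix $\Sigma$. We denote the Lions derivative by $D_m$ and the positive part of $r$ by $r_+$. Subscripts $\tau,s,\xi$ on functions denote partial derivatives, and integrals without limits are taken over $\br$. A constant is \emph{universal} if it depends on no parameter at all.

\section{Problems, assumptions and main results}\label{sec:main}

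\begin{definition}
A strategy is a progressively measurable map $u:[0,T]\times C([0,T];\br^{2N+1})\to\br$ with $|u(t,\omega)|\le C(1+\sup_{r\le t}|\omega_r|)$ for some $C$. Given the initial state, a profile $(u^0,\dots,u^N)$ of strategies is a closed-loop Nash equilibrium if no agent can lower his or her cost by switching alone to another strategy.
\end{definition}

By Girsanov's theorem, each profile determines a weak solution of \eqref{major}--\eqref{minor}, unique in law, and all these laws are equivalent \cite[Section 5.3.B]{KS}. We identify strategies that agree $dt\otimes d\mathbb P$-almost everywhere.

\begin{problem}\label{pb1}
Find all closed-loop Nash equilibria of the game \eqref{major}--\eqref{g}.
\end{problem}

To write the master equations, define for $F=F(t,x,y,x^0,m)$
\begin{align*}
\mathcal DF&:=\frac{d}{dh}\Big|_{h=0}F\big(t,x,y+\ts h,x^0+h,m*\delta_{(0,\ts h)}\big),\\
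\mathcal AF&:=\partial_tF+\tfrac12\mathcal D^2F+\tfrac12\Delta_{(x,y)}F
+\int_{\br^2}\Big[\tfrac12\operatorname{div}D_mF-\partial_xU(t,\cdot,x^0,m)\,(D_mF)_1\Big]dm .
\end{align*}
The equations for the values $U^0(t,x^0,m)$ and $U(t,x,y,x^0,m)$ are
\begin{equation}\label{master}
\mathcal AU^0=\tfrac12|\partial_{x^0}U^0|^2,\qquad
\mathcal AU=\tfrac12|\partial_xU|^2+\partial_{x^0}U^0\,\partial_{x^0}U,\qquad (U^0,U)|_{t=T}=(g^0,g).
\end{equation}
Put
\begin{equation}\label{star}
V^*(\tau,s):=\tau s+\frac{\tau^3}3,\qquad P^*(\tau,s):=s+\frac{\tau^2}2,
\end{equation}
together with $\varrho:=1-\ts$ and $\chi^\tau(r):=\e[\chi(r+\varrho W^0_\tau)]$. Substitution shows that \eqref{master} has the smooth solution
\begin{align*}
U^0&=-\bar x-V^*,\\
U&=-xP^*-\frac\tau2(P^*)^2-(\bar x+\tau P^*)\big(y+\chi^\tau(P^*)\big)-\frac{\varrho\tau^2}4\big(\varrho+2\ts+2\varrho(\chi^\tau)'(P^*)\big).
\end{align*}
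The mean field strategies are therefore $u^0=V^*_s=\tau$ and $u^i=P^*(\tau,s)$, whatever $\chi$ and $\ts$ are.

\begin{problem}\label{pb2}
Decide whether the equilibria of Problem~\ref{pb1} converge to this mean field solution.
\end{problem}

The first assumption below is always in force. The other two are alternatives.

\medskip
\textbf{(H1)} $\chi\in C_c^\infty(\br)$.

\textbf{(H2)} $\chi=0$ on $(-\infty,0]$, $\chi(s)>0$ for all small $s>0$, and $\lim_{s\downarrow0}s\log\chi(s)=0$.

\textbf{(H3)} $\chi$ is Gevrey of order less than two, that is, $|\hat\chi(k)|\le Ce^{-|k|^\gamma}$ for some $C$ and $\gamma>\frac12$.

\medskip
For example, let $\chi(s)=\epsilon\exp(-(s(1-s))^{-q})\mathbf 1_{(0,1)}(s)$ with $\epsilon,q>0$, which is Gevrey of order $1+1/q$. It satisfies (H2) if $q<1$ and (H3) if $q>1$.

Our first result solves Problem~\ref{pb1}.

\begin{theorem}\label{thm:eq}
Assume (H1). Let $N\ge1$ and $\nu_N:=\frac12\big((1-\ts)^2+\frac1N\big)$. The system
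\begin{equation}\label{reduced}
\begin{cases}
V_\tau=\nu_NV_{ss}+\frac12V_s^2+P, & V(0,s)=0,\\
P_\tau=\nu_NP_{ss}+V_sP_s, & P(0,s)=s+\frac1N\chi(s),
\end{cases}
\end{equation}
has a unique smooth solution $(V^N,P^N)$ such that $V^N-V^*$, $P^N-P^*$ and all their derivatives are bounded on bounded time intervals. For every $T>0$ and every initial state,
\begin{equation}\label{nash}
\hat u^0_t=V^N_s(T-t,S_t),\qquad \hat u^i_t=P^N(T-t,S_t)+\frac1NY^i_t,\quad 1\le i\le N,
\end{equation}
is the unique closed-loop Nash equilibrium. The major agent's cost in it is $-\bar x-V^N(T,s)-T\bar y/N$.
\end{theorem}

The main result answers Problem~\ref{pb2} in the negative.

\begin{theorem}\label{thm:main}
There is a universal constant $\kappa>0$ with the following property. Assume (H1), (H2) and $\ts=1$, and let $T>0$. Then there is $N_0=N_0(T,\chi)$ such that the following hold for all $N\ge N_0$.
\begin{itemize}
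\item[(i)] There are intervals $I_N,I'_N\subset[-12T^2,0]$ of length $\kappa T^2$ such that
\[
P^N(T,\cdot)\ge P^*(T,\cdot)+\kappa T^2\ \text{ on }I_N,\qquad V^N(T,\cdot)\ge V^*(T,\cdot)+\kappa T^3\ \text{ on }I'_N .
\]
\item[(ii)] There are $\tau\in[0,T]$ and $s,s'\in\br$ with $|s-s'|\le(\kappa TN)^{-1}$ such that
\[
|V^N_s(\tau,s)-V^N_s(\tau,s')|\ge\kappa T\qquad\text{or}\qquad|P^N(\tau,s)-P^N(\tau,s')|\ge\kappa T^2 .
\]
\end{itemize}
\end{theorem}

In (ii), one passes from $s$ to $s'$ by moving the coordinate $y^j$ of one minor agent by at most $(\kappa T)^{-1}$. This changes the control of the major agent, or of all other minor agents, by an amount that does not vanish with $N$. The next corollary shows that the gap in (i) appears for a fixed initial law, and that no other smooth solution can account for it.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
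\begin{itemize}
\item[(i)] Let the minor agents start at the origin, and let $X^0_0$ be uniform on $[-12T^2,0]$ and independent of the noises. The mean field solution gives $\bar X_T=TP^*(T,X^0_0)$, whereas in the Nash equilibrium
\[
\e\big|\bar X_T-TP^*(T,X^0_0)\big|\ge\kappa^2T^3/12,\qquad N\ge N_0 .
\]
\item[(ii)] No subsequence of $(V^N,P^N)$ converges pointwise on $[0,T]\times\br$ to a $C^2$ solution of $V_\tau=\frac12V_s^2+P$, $P_\tau=V_sP_s$.
\end{itemize}
\end{corollary}

Neither $\ts=1$ nor (H2) can simply be dropped.

\begin{theorem}\label{thm:conv}
Assume (H1), and assume either $\ts\ne1$ or (H3). For every $T>0$ there is $C=C(T,\chi,\ts)$ such that
\[
|V^N-V^*|+|V^N_s-V^*_s|+|P^N-P^*|\le C/N\quad\text{on }[0,T]\times\br,\qquad N\ge1 .
\]
\end{theorem}

\begin{remark}\rm
The failure cannot be detected through approximate equilibria. Against the mean field strategies, It\^o's formula gives $J_0=-\bar x-V^*(T,s)+\frac12\e\int_0^T|u^0_t-(T-t)|^2dt$, so the major agent cannot gain. A deviation of minor agent $i$ affects only $X^i$, and the best response is $P^*(T-t,S_t)+\frac1N\e[Y^i_T+\chi(S_T)|\f_t]$. It gains at most $\frac T{2N^2}\e|Y^i_T+\chi(S_T)|^2$. So for bounded initial states the mean field strategies form an $\mathcal O(N^{-2})$-Nash equilibrium, even in the setting of Theorem~\ref{thm:main}.
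\end{remark}

\begin{remark}\rm
The proof is unchanged if $\chi$ is translated, apart from a shift of the intervals. Any $\chi$ satisfies a translate of (H2) once an arbitrarily small bump is added to the left of its support. Hence, for $\ts=1$, convergence fails for a dense set of $\chi\in C_c^\infty(\br)$. We do not identify the limit points of the equilibria, nor decide whether there is only one.
\end{remark}

Theorem~\ref{thm:eq} is proved in Section~\ref{sec:eq}. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:pde}, and Theorem~\ref{thm:conv} is proved in Section~\ref{sec:conv}.

\section{Solvability of Problem~\ref{pb1}}\label{sec:eq}

\subsection{The reduced system}

The pair \eqref{star} solves the equations in \eqref{reduced} for every viscosity. Set $\xi=s+\tau^2/2$ and write $V=V^*+w(\tau,\xi)$, $P=P^*+p(\tau,\xi)$. With $v:=w_\xi$, system \eqref{reduced} becomes
\begin{equation}\label{wp}
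\begin{cases}
w_\tau=\nu w_{\xi\xi}+\frac12v^2+p,& w(0,\cdot)=0,\\
p_\tau=\nu p_{\xi\xi}+v(1+p_\xi),& p(0,\cdot)=p_0,
\end{cases}
\end{equation}
where $\nu=\nu_N$ and $p_0=\chi/N$. For $b>0$, this system is preserved by the scaling
\begin{equation}\label{scaling}
(\tau,\xi,w,v,p,\nu)\mapsto(b\tau,\,b^2\xi,\,b^3w,\,bv,\,b^2p,\,b^3\nu).
\end{equation}
The Cole--Hopf variables $\phi:=e^{w/(2\nu)}$ and $\psi:=p\phi$ satisfy
\begin{equation}\label{CH}
\phi_\tau-\nu\phi_{\xi\xi}=\frac\psi{2\nu},\qquad \psi_\tau-\nu\psi_{\xi\xi}=2\nu\phi_\xi+\frac{p\psi}{2\nu}.
\end{equation}

\begin{lemma}\label{lem:exist}
Let $\nu,T>0$ and $p_0\in C_c^\infty(\br)$. Then \eqref{wp} has a unique solution on $[0,T]\times\br$ that is bounded with all its derivatives. The functions $w,p$ and their $\xi$-derivatives are $O(e^{-\mu|\xi|})$ for every $\mu>0$, uniformly in $\tau$. If $T=1$, $|p_0|\le\frac12$ and $p_0'\ge-1$, then
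\begin{equation}\label{apriori}
p_\xi\ge-1,\qquad w_\xi\ge-1,\qquad -1\le p\le3,\qquad -1\le w\le3 .
\end{equation}
\end{lemma}

\begin{proof}
The heat semigroup gains one derivative at the cost $C\tau^{-1/2}$. So Duhamel's formula gives a unique local solution, which continues as long as $w,p,v,p_\xi$ stay bounded. Each higher derivative then obeys a linear Gronwall inequality with kernel $C\tau^{-1/2}$ and stays bounded too.

With $\lr:=\partial_\tau-\nu\partial_\xi^2-v\partial_\xi$, we have
\begin{equation}\label{L}
\lr(1+p_\xi)=v_\xi(1+p_\xi),\qquad \lr v=p_\xi,\qquad \lr p=v,\qquad \lr w=p-\tfrac12v^2 .
\end{equation}
Thus $\lr[(\lambda-\tau)p+w]\le\frac12(\lambda-\tau)^2$ for every $\lambda\in\br$. Applying the maximum principle up to a time $\tau_1$, with $\lambda=\tau_1\pm1$, we get
\begin{equation}\label{C0}
|p|+w\le C_0:=(1+T)\|p_0\|_\infty+\tfrac16\big((1+T)^3-1\big).
\end{equation}
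Then $w_\tau-\nu w_{\xi\xi}\ge p\ge w-C_0$, so $w\ge C_0(1-e^\tau)$. Hence $w$ and $p$ are bounded. The first equation in \eqref{CH} now bounds $\phi_\xi$, and therefore $v$. The equation for $p$ is then linear with bounded coefficients, which bounds $p_\xi$. So the solution is global.

The vector $F$ of all $\xi$-derivatives of $(w,p)$ of orders $0,\dots,k$ satisfies $|F_\tau-\nu F_{\xi\xi}|\le C(|F|+|F_\xi|)$. Therefore $(\partial_\tau-\nu\partial_\xi^2)|F|^2\le C|F|^2$, and comparison with $C'e^{\pm2\mu\xi+C'\tau}$ gives the decay.

Under the last hypotheses, \eqref{L} gives in turn $p_\xi\ge-1$, $v\ge-\tau$ and $p\ge-\frac12(1+\tau^2)$. Then $w\ge-\frac23$ by \eqref{wp}. Since $C_0\le\frac{13}6$, the upper bounds follow from \eqref{C0}.
\end{proof}

\subsection{Existence and uniqueness of the Nash equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Lemma~\ref{lem:exist} provides $(V^N,P^N)$. Constants in this proof may depend on $N$.

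\textbf{Step 1 (existence).} Let $\Phi^i(t,\mathbf x)$ be the cost of agent $i$ when the profile \eqref{nash} is played from $(t,\mathbf x)$. The feedbacks have bounded spatial derivatives of every positive order. The costs are smooth, with polynomially growing derivatives and linearly growing gradients. Hence $\Phi^i$ is a classical solution of its Kolmogorov equation, and $|\nabla\Phi^i|\le C(1+|\mathbf x|)$.

Under \eqref{nash}, the process $S$ has drift $V^N_s$ and quadratic variation $2\nu_Nt$. So $P^N(T-t,S_t)$ is a martingale, and $\bar X_t+V^N(T-t,S_t)+(T-t)\bar Y_t/N$ has drift $\frac12|\hat u^0_t|^2$. The second fact gives $\Phi^0=-\bar x-V^N-\tau\bar y/N$. For $i\ge1$, no feedback depends on $x^i$, so a change of $x^i$ merely translates $X^i_T$. Hence
\[
-\partial_{x^i}\Phi^i(t,\mathbf x)=\e_{t,\mathbf x}\Big[S_T+\frac{\chi(S_T)+Y^i_T}N\Big]=P^N(\tau,s)+\frac{y^i}N .
\]
Thus $\hat u^i=-\partial_{x^i}\Phi^i$ for all $0\le i\le N$. For any profile $u$, put $d^j:=u^j-\hat u^j$. It\^o's formula yields
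\begin{equation}\label{verif}
J_i(u)=\Phi^i(0,\mathbf X_0)+\e\int_0^Th^i_t\,dt,\qquad h^i:=\tfrac12|d^i|^2+\sum_{j\ne i}d^j\,\partial_{x^j}\Phi^i .
\end{equation}
It follows that $\hat u$ is a Nash equilibrium.

\textbf{Step 2 (uniqueness).} Let $u$ be any equilibrium, and work under its law. By linear growth and Gronwall's inequality, $\e\exp(\epsilon_0\sup_t|\mathbf X_t|^2)<\infty$ for some $\epsilon_0>0$. The martingale representation property is preserved by Girsanov's transformation. So $H^i_t:=\e[\int_t^Th^i_rdr|\f_t]$ satisfies
\[
dH^i_t=-h^i_t\,dt+Z^i_t\cdot\Sigma\,d\mathbf W_t,\qquad H^i_T=0,
\]
where $\sup_t|H^i_t|$ and $\int_0^T|Z^i_t|^2dt$ have all moments.

Replace $u^i$ by $u^i+\epsilon\beta$, where $\beta$ is a bounded strategy, and let $\e^\epsilon$ denote the new expectation. By \eqref{verif}, $J_i$ changes by
\[
\e^\epsilon\int_0^T\Big[\epsilon\beta_t\big(d^i_t+Z^i_t\cdot\mathbf e_i\big)+\tfrac12\epsilon^2\beta_t^2\Big]dt\ge0 .
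\]
The densities tend to $1$ in $L^2$ as $\epsilon\to0$, so $d^i=-Z^i\cdot\mathbf e_i$.

Consequently $|h_t|\le CL_t|Z_t|$, where $L_t:=1+\sup_{r\le t}|\mathbf X_r|$. As $\Sigma$ is invertible, the drift of $|H_t|^2$ is at least $-C'L_t^2|H_t|^2$. So $\exp(C'\int_{t_0}^tL_r^2dr)|H_t|^2$ is a local submartingale on any interval $[t_0,t_1]$. Its supremum is integrable if $t_1-t_0\le\epsilon_0/(4C')$, and in that case $H_{t_1}=0$ forces $H=0$ on $[t_0,t_1]$. Working backward from $T$, we obtain $H=0$. Hence $Z=0$ and $u=\hat u$.
\end{proof}

\section{The answer to Problem~\ref{pb2}}\label{sec:limit}

\subsection{Reduction to an instability theorem}

We measure the initial disturbance in \eqref{wp} by
\[
\Lambda(b):=\frac32\,b^2\int e^{-b^2\xi}\big(1-e^{-b^2p_0(\xi)}\big)d\xi,\qquad b>0 .
\]

\begin{theorem}\label{thm:pde}
There are universal constants $c_0,\nu_0\in(0,1)$ with the following property. Let $0<\nu\le\nu_0$. Let $p_0\in C_c^\infty(\br)$ vanish on $(-\infty,0]$ and satisfy $|p_0|\le\frac12$, $p_0'\ge-1$ and
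\begin{equation}\label{seed}
\Lambda(b)\ge-e^{-2b}\ \text{ for }1\le b\le\nu^{-1/8},\qquad
\Lambda(b)\ge e^{-b/8}\ \text{ for }\tfrac12\nu^{-1/8}\le b\le\nu^{-1/8}.
\end{equation}
Then the solution of \eqref{wp} has the following properties.
\begin{itemize}
\item[(a)] Each of $p(1,\cdot)$ and $w(1,\cdot)$ is at least $c_0$ at some point of $[-11,-c_0]$.
\item[(b)] With $\theta:=c_0/6$, there are $\tau\in[0,1]$ and $\xi,\xi'$ with $|\xi-\xi'|\le8\nu/\theta$ such that $|v(\tau,\xi)-v(\tau,\xi')|>\theta$ or $|p(\tau,\xi)-p(\tau,\xi')|>\theta^2$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The scaling \eqref{scaling} with factor $1/T$ leads to \eqref{wp} on $[0,1]$ with
\[
\nu=\frac1{2NT^3},\qquad p_0=\frac{\tilde\chi}N,\qquad\tilde\chi(\xi):=T^{-2}\chi(T^2\xi).
\]
For large $N$ we have $|p_0|\le\frac12$, $p_0'\ge-1$, and $b^2|p_0|\le1$ for all $b\le\nu^{-1/8}$. Choose $r>0$ with $\tilde\chi>0$ on $(0,r]$. Since $1-e^{-y}\ge y/2$ on $[0,1]$ and $1-e^{-y}\ge-2|y|$ on $[-1,1]$,
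\[
\Lambda(b)\ge\frac{3b^4}{4N}\int_0^re^{-b^2\xi}\tilde\chi(\xi)\,d\xi-\frac{3b^2}N\|\tilde\chi\|_\infty e^{-b^2r}.
\]
As $\sup_{b\ge1}b^2e^{2b-b^2r}<\infty$, the first condition in \eqref{seed} holds for large $N$. By (H2), for large $b$ both $e^{-b^2\xi}$ and $\tilde\chi(\xi)$ are at least $e^{-b/20}$ on $[\frac1{40b},\frac1{20b}]$. So the integral is at least $e^{-b/10}/(40b)$. If $b\ge\frac12\nu^{-1/8}$, then $N\le(2b)^8T^{-3}$. Hence the second condition in \eqref{seed} also holds for large $N$.

By Theorem~\ref{thm:pde}(a) and \eqref{apriori}, each of $p(1,\cdot)$ and $w(1,\cdot)$ is at least $c_0/2$ on a subinterval of $[-11,0]$ of length $c_0/2$. At this time the original variable is $s=T^2(\xi-\frac12)$. This gives (i) with $\kappa:=\theta^2/2$. The two points of Theorem~\ref{thm:pde}(b) correspond to $|s-s'|\le4/(\theta TN)$. Between them $V^*_s$ is constant, and $P^*$ varies by at most $\kappa T^2$ when $N$ is large. This gives (ii).
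\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In the mean field solution, $P^*(T-t,S_t)$ is constant in time. In the equilibrium, $P^N(T-t,S_t)$ and $\bar Y_t$ are martingales, so $\e[\bar X_T|X^0_0]=TP^N(T,X^0_0)$. Since $\mathbb P(X^0_0\in I_N)=\kappa/12$, assertion (i) follows.

Suppose $(V,P)$ were a limit as in (ii). At $\tau=0$ we have $V=0$ and $P=s$, so the equations give $V_{s\tau}=1$, $P_\tau=0$ and $P_{\tau\tau}=1$ there. Thus $P-P^*=o(\tau^2)$, locally uniformly in $s$. On the other hand, apply Theorem~\ref{thm:main} with any horizon $\tau\in(0,T]$. Some point of $[-12\tau^2,0]$ lies in $I_N$ for infinitely many $N$ of the subsequence, and $P-P^*\ge\kappa\tau^2$ at that point. For small $\tau$ this is a contradiction.
\end{proof}

\subsection{A monotonicity formula}

Let $\Theta(r):=\frac32+\frac1{64}\arctan r$ and $\widehat\Theta(r):=\int_0^r\Theta$. Then
\[
1\le\Theta\le2,\qquad0<\Theta'\le\tfrac1{64},\qquad|\Theta''|\le\Theta' .
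\]
For $\alpha,\beta\in\br$ and $z=\alpha+\beta$, define
\begin{equation}\label{G}
G(\alpha,\beta):=\frac12(1+e^{-z})\Big(\alpha-2\tanh\frac z2\Big)^2+(1-e^{-z})\Big(z-2\tanh\frac z2\Big).
\end{equation}
Both terms are nonnegative. For a solution of \eqref{wp} and $b>0$, put
\begin{gather*}
M_b(\tau):=b^4\int e^{-b^2\xi}\,\Theta(b^3w)\,p\,d\xi,\qquad K_b(\tau):=b^2\int e^{-b^2\xi}\,\widehat\Theta(b^3w)\,d\xi,\\
\Gamma_b(\tau):=b^2\int e^{-b^2\xi}\,\Theta'(b^3w)\,G(bv,b^2p)\,d\xi\ge0 .
\end{gather*}
The next lemma says that any disturbance seen by $\Gamma_b$ is afterwards amplified at the rate $b$. It requires no smallness of the solution.

\begin{lemma}\label{lem:mono}
Let $p_0\in C_c^\infty(\br)$ and $\nu b^3\le\frac1{16}$. Then
\begin{align}
M_b(\tau)&\ge e^{\nu b^4\tau}\cosh(b\tau)\,\Lambda(b)+\frac b4\int_0^\tau e^{b(\tau-r)}\Gamma_b(r)\,dr,\label{mono}\\
K_b'(\tau)&\ge\nu b^4K_b(\tau)+bM_b(\tau).\label{K}
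\end{align}
\end{lemma}

\begin{proof}
By \eqref{scaling} we may take $b=1$ and $\nu\le\frac1{16}$. The function $\Theta$ and its derivatives are evaluated at $w$. The decay in Lemma~\ref{lem:exist} justifies all integrations by parts. Inequality \eqref{K} follows from
\[
K_1'=\nu K_1+M_1+\int e^{-\xi}\big(\tfrac12\Theta-\nu\Theta'\big)v^2d\xi .
\]

To prove \eqref{mono}, fix a sign and set
\[
\alpha:=\pm v,\qquad z:=p+\alpha,\qquad\zeta:=e^{-z},\qquad A:=e^{-\xi}(1-\zeta),\qquad\gr^\pm:=\int\Theta A\,d\xi .
\]
From \eqref{L} we get $z_\tau=\nu z_{\xi\xi}+(v\pm1)z_\xi+v-v_\xi$. Since $e^{-\xi}\zeta z_\xi=A_\xi+A$, this gives
\[
A_\tau=\nu e^{-\xi}\zeta z_{\xi\xi}-(ve^{-\xi}\zeta)_\xi\pm(A_\xi+A).
\]
Using the equation for $w$ and integrating by parts, we find
\begin{equation}\label{dG}
\frac{d\gr^\pm}{d\tau}=\pm\gr^\pm+\int e^{-\xi}\Theta'\Big[\big(\tfrac12\alpha^2+p-\alpha\big)(1-\zeta)+\alpha^2\zeta\Big]d\xi+\nu D,
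\end{equation}
where $D:=\int[\Theta'v_\xi A+\Theta e^{-\xi}\zeta z_{\xi\xi}]d\xi$. As $p=z-\alpha$, the bracket in \eqref{dG} equals
\[
\tfrac12(1+\zeta)\alpha^2-2(1-\zeta)\alpha+(1-\zeta)z .
\]
Completing the square, with $\tanh\frac z2=\frac{1-\zeta}{1+\zeta}$, shows that this is exactly $G:=G(\alpha,p)$.

It remains to estimate $D$. Integration by parts gives
\begin{align*}
\int\Theta'v_\xi A\,d\xi&=\int\big[-\Theta''v^2A-\Theta've^{-\xi}\zeta z_\xi+\Theta'vA\big]d\xi,\\
\int\Theta e^{-\xi}\zeta z_{\xi\xi}\,d\xi&=\int\big[\Theta e^{-\xi}\zeta z_\xi^2-\Theta've^{-\xi}\zeta z_\xi+\Theta A-\Theta'vA\big]d\xi .
\end{align*}
We add these identities and use $2\Theta'|vz_\xi|\le\frac12z_\xi^2+\Theta'v^2$ to obtain
\begin{equation}\label{D}
D\ge\gr^\pm+\int e^{-\xi}\big[\tfrac12\zeta z_\xi^2-2\Theta'(1+\zeta)v^2\big]d\xi .
\end{equation}
By \eqref{G},
\[
(1+\zeta)v^2\le4G+8\frac{(1-\zeta)^2}{1+\zeta}\le4G+16(1-\sqrt\zeta)^2 .
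\]
For $f=1-\sqrt\zeta$, the identity $\int e^{-\xi}f^2d\xi=2\int e^{-\xi}ff_\xi\,d\xi$ yields the Hardy inequality
\[
\int e^{-\xi}(1-\sqrt\zeta)^2d\xi\le4\int e^{-\xi}f_\xi^2\,d\xi=\int e^{-\xi}\zeta z_\xi^2\,d\xi .
\]
Since $32\Theta'\le\frac12$, inequality \eqref{D} gives $D\ge\gr^\pm-8\int e^{-\xi}\Theta'G\,d\xi$. As $8\nu\le\frac12$, we conclude that
\[
\frac{d\gr^\pm}{d\tau}\ge(\nu\pm1)\gr^\pm+\frac12\int e^{-\xi}\Theta'\,G(\pm v,p)\,d\xi,\qquad\gr^\pm(0)=\Lambda(1).
\]
Integrate these two inequalities and add them. Then \eqref{mono} follows, because
\[
\gr^++\gr^-=2\int e^{-\xi}\Theta\,(1-e^{-p}\cosh v)\,d\xi\le2M_1.\qedhere
\]
\end{proof}

\subsection{Proof of the instability theorem}

Throughout this subsection the hypotheses of Theorem~\ref{thm:pde} hold, and times lie in $[0,1]$. The letters $c,C$ denote positive universal constants, and $\nu_0$ is decreased finitely many times. We follow the disturbance on the half-line where it initially vanishes:
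\[
\delta(\tau):=\sup\big\{\max(p,w)(r,\xi):\ 0\le r\le\tau,\ \xi\le0\big\}.
\]
We need two lemmas, whose proofs come after that of the theorem. The first says that a small disturbance spreads slowly to the left.

\begin{lemma}\label{lem:speed}
(i) Let $a^3\ge4\nu^2$ and $Q:=(\phi-1)^2+\psi^2/a^2$. Then
\begin{equation}\label{Q}
Q_\tau-\nu Q_{\xi\xi}\le\frac{a+p_+}\nu\,Q .
\end{equation}
Wherever $Q\le\frac14$, we have $|p|\le2a\sqrt Q$ and $|w|\le4\nu\sqrt Q$.

(ii) Let $\sqrt\nu\le a\le3$, $1\le b\le\nu^{-1/8}$ and $\delta(\tau)\le a$. Then
\[
b^4\int_{-\infty}^{-6\sqrt a}e^{-b^2\xi}\big(|p|+|w|\big)(\tau,\xi)\,d\xi\le14 .
\]
\end{lemma}

The second says that a disturbance of size $a$ is seen by $\Gamma_b$, with only a polynomial loss.

\begin{lemma}\label{lem:gain}
Let $b\ge1$, $\sqrt\nu\le a\le b^{-2}$, $\delta(\tau_1)>a$ and $\tau_1+a\le\tau\le1$. Then
\[
\int_0^\tau e^{b(\tau-r)}\Gamma_b(r)\,dr\ge c\,a^9b^{-6}e^{b(\tau-\tau_1)}.
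\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Let $\mathcal B$ be the set of powers of two in $[16,\nu^{-1/8}]$. For $b\in\mathcal B$ we have $\nu b^4\le\sqrt\nu$, so Lemma~\ref{lem:mono} applies. By \eqref{seed}, the first term on the right of \eqref{mono} is at least $-1$.

\textbf{Step 1 (from small scales to large ones).} Put $\tau_b:=\frac14+b^{-1/2}\le\frac12$, and call $b\in\mathcal B$ \emph{active} if $\delta(\tau_b)>b^{-4}$. If $b$ is not active, then Lemma~\ref{lem:speed}(ii) with $a=b^{-4}$ and \eqref{apriori} give
\begin{equation}\label{upper}
M_b(\tau_b)\le28+6b^4\int_{-6b^{-2}}^\infty e^{-b^2\xi}d\xi\le Cb^2 .
\end{equation}
For the largest $b\in\mathcal B$, \eqref{seed} and \eqref{mono} give $M_b(\tau_b)\ge\frac12e^{b/8}$. So this $b$ is active when $\nu_0$ is small.

Now suppose that $b,2b\in\mathcal B$ and that $2b$ is active. Note that $\tau_b-\tau_{2b}\ge\frac14b^{-1/2}\ge(2b)^{-4}$. Lemma~\ref{lem:gain} with $a=(2b)^{-4}$ and \eqref{mono} give
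\begin{equation}\label{lower}
M_b(\tau)\ge c\,b^{-41}e^{b(\tau-\tau_{2b})}-1,\qquad\tau_b\le\tau\le1 .
\end{equation}
In particular $M_b(\tau_b)\ge cb^{-41}e^{\sqrt b/4}-1$. This is incompatible with \eqref{upper} when $b\ge b_*$, for a universal $b_*$. By downward induction, every $b\in\mathcal B$ with $b\ge b_*$ is active.

\textbf{Step 2 (proof of (a)).} Let $b\ge\max(b_*,16)$ be a universal power of two, to be fixed below, and take $\nu_0\le(2b)^{-8}$. By \eqref{lower}, $M_b\ge cb^{-41}e^{b/4}-1$ on $[\frac34,1]$. Also $M_b\ge-1$ on $[0,1]$. Since $K_b(0)=0$, \eqref{K} gives $K_b(1)\ge cb^{-41}e^{b/4}-3b$. Hence, for both $R=p$ and $R=w$,
\[
2b^5\int e^{-b^2\xi}R_+(1,\xi)\,d\xi\ge c\,b^{-41}e^{b/4}-3b .
\]
The region $\xi\le-11$ contributes at most $28b$ to the left side, by Lemma~\ref{lem:speed}(ii) with $a=3$. The region $\xi\ge-\frac1{8b}$ contributes at most $6b^3e^{b/8}$, by \eqref{apriori}. Fix $b$ so large that the remaining interval must contribute at least $1$. Then (a) holds with $c_0:=(2b^3e^{11b^2})^{-1}$.

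\textbf{Step 3 (proof of (b)).} Suppose that (b) fails. Put $a:=\theta^2$ and $\ell:=4/\theta$, and take $\nu_0$ so small that $4\nu^2\le a^3$ and $\ell\nu\le\theta$. Let $Q$ be as in Lemma~\ref{lem:speed}(i). In the region $\eta:=(\xi+5\theta\tau)/\nu\le0$, consider
\[
\overline Q:=\tfrac14e^{4\theta(\eta+\ell)},\qquad\text{which satisfies}\qquad\overline Q_\tau-\nu\overline Q_{\xi\xi}=\frac{4a}\nu\,\overline Q .
\]
Assume that $Q\le\overline Q$ in this region up to some time. Then $|p|\le a$ and $|w|\le2\nu$ for $\eta\le-\ell$. By the mean value theorem, at each such time $|v|\le\theta$ at some point with $-2\ell\le\eta\le-\ell$. Since (b) fails, $|v|\le2\theta$ for $-\ell\le\eta\le0$, and $|p|\le2a$ for all $\eta\le0$. At $\eta=0$ we therefore have $w\le10\nu$, and so $Q\le5e^{10}\le\frac12\overline Q$. As $Q$ vanishes in the region at $\tau=0$, \eqref{Q} and the maximum principle improve the assumed bound to $Q\le\frac12\overline Q$.

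The function $\tau\mapsto\sup_{\eta\le0}Q/\overline Q$ is continuous by Lemma~\ref{lem:exist}, and it vanishes at $0$. So the improved bound holds up to $\tau=1$. Hence $|p(1,\xi)|\le\theta^2<c_0$ for all $\xi\le-6\theta=-c_0$, which contradicts (a).
\end{proof}

We now supply the two deferred proofs.

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
(i) By \eqref{CH},
\[
Q_\tau-\nu Q_{\xi\xi}\le-2\nu\phi_\xi^2+\frac{(\phi-1)\psi}\nu+\frac{4\nu\psi\phi_\xi}{a^2}+\frac{p\psi^2}{\nu a^2}
\le\Big(\frac a{2\nu}+\frac{2\nu}{a^2}+\frac{p_+}\nu\Big)Q ,
\]
and \eqref{Q} follows. If $Q\le\frac14$, then $\phi\ge\frac12$. Hence $|p|\le2|\psi|$ and $|\log\phi|\le2|\phi-1|$, which are the stated bounds.

(ii) We have $a^3\ge4\nu^2$ and $a/\nu\ge\nu^{-1/2}$. On $[0,\tau]\times(-\infty,0]$, the coefficient in \eqref{Q} is at most $2a/\nu$. The function $Q$ vanishes there at time $0$, and on $\xi=0$ it satisfies $Q\le(1+9/a^2)e^{a/\nu}\le e^{2a/\nu}$. By comparison,
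\[
Q(r,\xi)\le\exp\Big(\frac{\sqrt a\,\xi+2a+3ar}\nu\Big),\qquad r\le\tau,\quad\xi\le0 .
\]
For $\xi\le-6\sqrt a$, this is at most $\exp(\sqrt a\,\xi/(6\nu))\le\frac14$. By (i), at such points
\[
|p|+|w|\le7\exp\Big(\frac{\sqrt a\,\xi}{12\nu}\Big)\le7e^{\xi/\sqrt\nu}.
\]
The claim follows, since $b^2\le\frac12\nu^{-1/2}$ and $b^4\sqrt\nu\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We first show that the disturbance persists. By \eqref{wp} and \eqref{apriori}, both $R=p$ and $R=w$ satisfy
\[
R\ge-1,\qquad R_\xi\ge-1,\qquad R_\tau+R_\xi-\nu R_{\xi\xi}\ge-2 .
\]
For one of them, $R(r_0,\xi_0)>a$ with $r_0\le\tau_1$ and $\xi_0\le0$. Put $\xi_1:=\xi_0+a/4$. Then $R(r_0,\xi)\ge a/2$ for $|\xi-\xi_1|\le a/4$. So the inequality
\[
R(r_0+h,\xi)\ge\frac a2-\frac{24}{a^2}\big[(\xi-\xi_1-h)^2+2\nu h\big]-2h
\]
holds on $\br$ for $h=0$, and by the maximum principle it holds for $0\le h\le1-r_0$. Let $h\le a/400$. As $\nu\le a^2$, we get $R(r_0+h,\xi_1+h)\ge3a/8$. Hence $R(r_0+h,\cdot)\ge a/4$ on an interval of length $a/8$ contained in $(-\infty,a]$. Recalling that $w=\int_{-\infty}^\xi v$, we find in both cases
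\begin{equation}\label{persist}
\int_{-\infty}^{b^{-2}}\big(|v|+|p|\big)(r,\xi)\,d\xi\ge\frac{a^2}{32},\qquad r_0\le r\le r_0+\frac a{400}.
\end{equation}

Next we bound $G$ from below. In \eqref{G}, put $d:=\alpha-2\tanh\frac z2$ and $\rho:=|\alpha|+|\beta|$. Then $\rho\le2(|d|+|z|)$, and
\[
G(\alpha,\beta)\ge\tfrac12d^2+c\min(z^4,|z|)\ge c\min(\rho^4,\rho).
\]
Therefore $\rho\le\lambda+C\lambda^{-3}G(\alpha,\beta)$ for every $\lambda\in(0,1]$. Use this for $\xi\le b^{-2}$, with
\[
(\alpha,\beta)=(bv,b^2p),\qquad\lambda=\frac{a^2}{192}\,e^{(b^2\xi-1)/3},
\]
and integrate against $b^2d\xi$. Since $b\ge1$ and $\Theta'(b^3w)\ge cb^{-6}$, the left side of \eqref{persist} is at most $\frac{a^2}{64}+Ca^{-6}b^6\Gamma_b(r)$. So $\Gamma_b\ge ca^8b^{-6}$ on $[r_0,r_0+\frac a{400}]$. On this interval $e^{b(\tau-r)}\ge e^{b(\tau-\tau_1)-1}$, and the lemma follows.
\end{proof}

\subsection{Two cases of convergence}\label{sec:conv}

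\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Consider \eqref{wp} with $\nu=\nu_N\ge\frac1{2N}$ and $p_0=\chi/N$. Constants may now depend on $(T,\chi,\ts)$. Normalize the Fourier transform in $\xi$ so that products become convolutions. Put $\langle k\rangle:=1+|k|$ and $f:=\langle k\rangle|\hat v|+\langle k\rangle^{3/2}|\hat p|$. The equations for $v$ and $p$ in \eqref{L} give, for almost every $\tau$,
\[
f_\tau\le\big(\langle k\rangle^{1/2}-\nu k^2\big)f+\langle k\rangle^{3/2}f*f .
\]
Let $n:=\sup_k(\langle k\rangle^{1/2}-\frac\nu2k^2)$ and $\omega(k):=\min(\langle k\rangle^{1/2},n)$. The weight $\omega$ is bounded and subadditive, and $\langle k\rangle^{1/2}-\frac\nu2k^2\le\omega(k)$. So $F:=e^{(T-\tau)\omega}f$ satisfies
\[
F_\tau\le-\tfrac\nu2k^2F+\langle k\rangle^{3/2}F*F .
\]
By Lemma~\ref{lem:exist}, $E(\tau):=\int F\,dk$ is finite and continuous. Duhamel's formula yields
\[
E(\tau)\le E(0)+C\int_0^\tau\Big(1+\big(\nu(\tau-r)\big)^{-3/4}\Big)E(r)^2dr\le E(0)+CN^{3/4}\sup_{r\le\tau}E(r)^2 .
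\]
In both cases of the theorem, $E(0)\le C/N$. Indeed, if $\ts\ne1$, then $n$ is bounded uniformly in $N$; under (H3), we use $\omega\le\langle k\rangle^{1/2}$. By continuity, $E\le2C/N$ on $[0,T]$ for large $N$. Hence $|v|+|p|\le C/N$, and the first equation in \eqref{wp} gives $|w|\le C/N$. Lemma~\ref{lem:exist} covers the finitely many remaining values of $N$.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{BS} A. Bressan and W. Shen, \emph{Semi-cooperative strategies for differential games}, Internat. J. Game Theory 32 (2004), pp. 561--593.

\bibitem{CCP} P. Cardaliaguet, M. Cirant and A. Porretta, \emph{Remarks on Nash equilibria in mean field game models with a major player}, Proc. Amer. Math. Soc. 148 (2020), pp. 4241--4255. arXiv:1811.02811.

\bibitem{CCP2} P. Cardaliaguet, M. Cirant and A. Porretta, \emph{Splitting methods and short time existence for the master equations in mean field games}, J. Eur. Math. Soc. 25 (2023), pp. 1823--1918.

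\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}, Ann. of Math. Stud. 201, Princeton University Press, 2019.

\bibitem{CZ} R. Carmona and X. Zhu, \emph{A probabilistic approach to mean field games with major and minor players}, Ann. Appl. Probab. 26 (2016), pp. 1535--1580.

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino, \emph{On the convergence problem in mean field games: a two state model without uniqueness}, SIAM J. Control Optim. 57 (2019), pp. 2443--2466.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom, \emph{Selection of equilibria in a linear quadratic mean-field game}, Stochastic Process. Appl. 130 (2020), pp. 1000--1040.

\bibitem{DM} F. Delarue and C. Mou, \emph{Major-minor mean field games: common noise helps}, preprint (2025), arXiv:2501.02627.

\bibitem{GD} D. G\'erard-Varet and E. Dormy, \emph{On the ill-posedness of the Prandtl equation}, J. Amer. Math. Soc. 23 (2010), pp. 591--609.

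\bibitem{GP} F. Golse and B. Perthame, \emph{Optimal regularizing effect for scalar conservation laws}, Rev. Mat. Iberoam. 29 (2013), pp. 1477--1504.

\bibitem{H} M. Huang, \emph{Large-population LQG games involving a major player: the Nash certainty equivalence principle}, SIAM J. Control Optim. 48 (2010), pp. 3318--3353.

\bibitem{HT} Z. Huang and S. Tang, \emph{Mean field games with major and minor agents: the limiting problem and Nash equilibrium}, arXiv preprint (2022).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

\bibitem{KK} Y. Kodama and B. G. Konopelchenko, \emph{Confluence of hypergeometric functions and integrable hydrodynamic-type systems}, Theoret. and Math. Phys. 188 (2016), pp. 1334--1357.

\bibitem{KO} B. G. Konopelchenko and G. Ortenzi, \emph{Parabolic regularization of the gradient catastrophes for the Burgers--Hopf equation and Jordan chain}, J. Phys. A 51 (2018), 275201. arXiv:1711.01087.

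\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean-field games with a major player}, C. R. Math. Acad. Sci. Paris 356 (2018), pp. 886--890.

\bibitem{M} C. Meynard, \emph{Lipschitz solutions to mean field games with a major player and applications}, preprint (2026), arXiv:2603.15204.

\bibitem{MZZ} C. Mou, J. Zhang and J. Zhou, \emph{Local well-posedness of general mean field game master equations}, preprint (2026), arXiv:2606.29132.

\bibitem{NC} M. Nourian and P. E. Caines, \emph{$\epsilon$-Nash mean field game theory for nonlinear stochastic dynamical systems with major and minor agents}, SIAM J. Control Optim. 51 (2013), pp. 3302--3331.

\bibitem{S} T. C. Sideris, \emph{Formation of singularities in three-dimensional compressible fluids}, Comm. Math. Phys. 101 (1985), pp. 475--485.

\end{thebibliography}
\end{document}
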